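# When Are Restricted Policies Optimal in Quantum Markov Decision Processes? Varieties, Effectively Closed Sets, and an Undecidable Qutrit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask from which initial states a finite-dimensional discounted quantum Markov decision process (q-MDP) attains its unrestricted optimal cost with an open-loop policy, or with a classical-state-preserving closed-loop policy. Both classes consist of memoryless policies, and the answer depends only on the support of the initial state. We first determine which families of supports occur, when the initial states may be embedded isometrically in a larger state space. Such a family is always closed under taking subspaces. Among these families, open-loop policies give exactly the Zariski closed ones, and closed-loop policies with rational data give exactly the effectively closed ones. We then locate the boundary of decidability for rational data. The open-loop question is decidable in every dimension. The closed-loop question is decidable when the state space is a qubit, and it is undecidable for one fixed q-MDP whose state space is a qutrit.

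## 1. Introduction

In this paper, we study when nothing is lost by restricting the policies of a quantum Markov decision process.

Saldi, Sanjari, and Yüksel [1] introduced q-MDPs, in which states and actions are density operators and policies are sequences of quantum channels. To make the problem manageable, they singled out three classes of policies: classical, open-loop, and classical-state-preserving closed-loop. We call the last class *closed-loop* for short. We call an initial state *lossless* for a class if some policy in the class is optimal among all policies. This turns out to mean that the controller can keep the state-action operator in the ground space of the cost operator forever. In a classical finite MDP, the corresponding safety problem is solved by deleting bad states until none remain. We ask what replaces this procedure, and what the set of lossless states looks like.

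The companion paper [2] gives dynamic and semi-definite programs for the open-loop and closed-loop classes. Under supplementary assumptions, it obtains linear value functions and stationary optimal policies. We make no such assumptions.

Several problems for related models are known to be undecidable. Barry, Barry, and Aaronson [3] proved this for goal-state reachability in quantum observable MDPs, and Ying and Ying [4] for reachability of invariant subspaces. Madani, Hanks, and Condon [5] proved it for the comparison of the value of an unobservable classical MDP with an arbitrary threshold. In our question the threshold is the smallest conceivable cost, and this special case is decidable for unobservable classical MDPs by a subset construction. The undecidability found here therefore has a different source.

The closest positive result is that of Li, Yu, and Ying [6] on quantum programs that choose among finitely many channels. They show, by a descending chain argument, that the pure states from which such a program can run forever with probability one form a computable finite union of subspaces. Our open-loop argument extends their idea to a continuum of quantum actions, where arbitrary projective varieties appear.

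Another related line of work concerns polynomial difference equations. Their solvability is decidable in complex sequences [7] and undecidable in real sequences [8]. A similar contrast underlies our results. The zero-cost conditions for open-loop policies are complex algebraic, whereas preserving classical states constrains moduli, which is a real condition. We also use the encoding of two stacks by planar affine maps, due to Moore [9] and to Koiran, Cosnard, and Garzon [10]. The main work is to realize such dynamics in a qutrit. A pure qutrit state has only two real parameters that matter to a closed-loop controller. These must hold both stacks and the program counter, and the controller must be prevented from mixing different instructions.

To our knowledge, the lossless states of these policy classes have not been studied before.

### 1.1. Contributions

- In Section 2, we show that losslessness depends only on the support of the initial state. The lossless supports form a *hereditary* family, meaning one closed under taking nonzero subspaces.
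- In Section 3, we treat open-loop policies. Up to an isometric embedding of the initial states, the lossless families are exactly the hereditary Zariski closed ones. A horizon depending only on the dimensions determines losslessness, which is therefore decidable for rational data (Theorem 3.2).
- In Section 4, we treat closed-loop policies. For rational data, and up to a rational isometric embedding, the lossless families are exactly the hereditary effectively closed ones. A one-dimensional action space suffices to obtain all of them (Theorem 4.3).
- In Section 5, we find the state dimension at which the closed-loop problem with rational data becomes undecidable. It is decidable for a qubit, with any finite action space (Theorem 5.2). For a qutrit, every effectively closed subset of an interval occurs along a segment of probability vectors (Theorem 5.4), and one fixed model has an undecidable set of lossless states (Corollary 5.5).

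Table 1 summarizes the results.

| Policy class | Lossless families, up to embedding | Decision problem for rational data |
|---|---|---|
| Classical | all nonzero subspaces of one subspace | decidable |
| Open-loop | hereditary and Zariski closed | decidable |
| Closed-loop | hereditary and effectively closed (rational data) | decidable for a qubit, undecidable for a qutrit |

*Table 1. Lossless states across the hierarchy of policies in [1].*

## 2. Quantum Markov Decision Processes and Lossless States

In this section, we recall the model and reduce our question to one about subspaces. All Hilbert spaces are finite-dimensional.

### 2.1. The Model and the Classes of Policies

A q-MDP consists of spaces $\mathcal H_{\mathsf X}=\mathbb C^{\mathsf X}$ and $\mathcal H_{\mathsf A}=\mathbb C^{\mathsf A}$, a quantum channel $\mathcal N$ from $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$ to $\mathcal H_{\mathsf X}$, and a Hermitian operator $c$ on $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$. A Markov policy is a sequence $\boldsymbol\gamma=\{\gamma_t\}$ of channels from $\mathcal H_{\mathsf X}$ to $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$. Given an initial state $\rho_0$ and a discount factor $\beta\in(0,1)$, we put
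$$
\sigma_t=\gamma_t(\rho_t),\qquad \rho_{t+1}=\mathcal N(\sigma_t),\qquad V(\boldsymbol\gamma,\rho_0)=\sum_{t\ge0}\beta^t\langle c,\sigma_t\rangle,
$$
where $\langle c,\sigma\rangle=\operatorname{Tr}(c\sigma)$. The three classes of [1] are as follows.

- A *classical* policy, in $\Gamma_c$, has $\gamma_t(\rho)=\sum_{x,a}\rho_{xx}\,\pi_t(a|x)\,|x,a\rangle\langle x,a|$ for stochastic kernels $\pi_t$.
- An *open-loop* policy, in $\Gamma_o$, has $\gamma_t(\rho)=\rho\otimes\pi_t$ for density operators $\pi_t$.
- A *closed-loop* policy, in $\Gamma_w$, has $\operatorname{Tr}_{\mathsf A}\gamma_t(|x\rangle\langle x|)=|x\rangle\langle x|$ for all $x$ and $t$.

By [1, Proposition 5.8], the channels allowed in a closed-loop policy are exactly the maps
$$
\gamma(\rho)=\sum_{x,y,a,b}\rho_{xy}\,\langle\phi_{y,b},\phi_{x,a}\rangle\,|x,a\rangle\langle y,b|,\qquad \sum_a\|\phi_{x,a}\|^2=1\ \text{ for all }x, \tag{2.1}
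$$
where the $\phi_{x,a}$ are vectors in an auxiliary Hilbert space.

### 2.2. Lossless States

The unrestricted optimal cost is $V^*=\lambda_{\min}(c)/(1-\beta)$ at every initial state. Indeed, no stage costs less than $\lambda_{\min}(c)$, and the channel that always outputs a ground state of $c$ attains this value. Subtracting a constant, we assume from now on that
$$
c\succeq0,\qquad \ker c\ne0,\qquad\text{and hence}\qquad V^*=0 .
$$
All the models constructed below have this normalization.

**Definition 2.1.** Let $\bullet\in\{c,o,w\}$. A state $\rho$ is *$\Gamma_\bullet$-lossless* if $V(\boldsymbol\gamma,\rho)=V^*$ for some $\boldsymbol\gamma\in\Gamma_\bullet$.

Equivalently, every $\sigma_t$ is supported in $\ker c$. The notion does not depend on $\beta$, and every state along a zero-cost trajectory is itself lossless.

Let $\mathcal G(\mathcal H)$ be the set of nonzero subspaces of $\mathcal H$. It is a finite disjoint union of Grassmannians, and so a complex projective variety. If $\operatorname{supp}\rho'\subset\operatorname{supp}\rho$, then $\rho'\preceq C\rho$ for some $C>0$. Hence a stage that has zero cost from $\rho$ also has zero cost from $\rho'$ under the same policy.

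It follows that the lossless states are those whose support lies in a hereditary family $\mathcal Z_\bullet\subset\mathcal G(\mathcal H_{\mathsf X})$. Define $\mathcal Z_\bullet^T$ in the same way, requiring zero cost only for $t<T$. Each class is a product of compact sets of channels, so the finite intersection property gives
$$
\mathcal Z_\bullet=\bigcap_{T\ge0}\mathcal Z_\bullet^T. \tag{2.2}
$$
For an isometry $J:\mathbb C^d\to\mathcal H_{\mathsf X}$, we call $\{S\in\mathcal G(\mathbb C^d):JS\in\mathcal Z_\bullet\}$ the *section* of $\mathcal Z_\bullet$ along $J$.

The classical class is immediate. Under a classical policy, the diagonal of $\rho_t$ evolves as in the MDP with costs $\langle x,a|c|x,a\rangle$ and transition probabilities $\langle y|\mathcal N(|x,a\rangle\langle x,a|)|y\rangle$. Hence $\mathcal Z_c$ consists of the nonzero subspaces of the span of the zero-cost states of this MDP.

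### 2.3. Effectivity

A matrix is *rational* if its entries lie in $\mathbb Q(i)$, and a channel is rational if its Choi matrix is. A q-MDP is rational if $c$ and $\mathcal N$ are. An isometry $J$ is called rational if the channel $\rho\mapsto J\rho J^*$ is. In decision problems, the initial state has algebraic entries.

A set $E\subset\mathbb R^r$ is *effectively closed* if its complement is the union of a recursively enumerable list of open balls with rational centers and radii. We apply this notion to subsets of $\mathcal G(\mathbb C^d)$ by identifying a subspace with its orthogonal projection, viewed as a point of $\mathbb R^{d^2}$.

We use two standard facts. The first is Tarski's theorem [11]: first-order statements about real numbers, with algebraic coefficients, are decidable. The second is that if $Y$ is a complex projective variety, then the projection $X\times Y\to X$ maps Zariski closed sets to Zariski closed sets [12].

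## 3. Open-loop Quantum Policies

In this section, we characterize the sections of $\mathcal Z_o$. We first show that a q-MDP can impose any homogeneous polynomial recurrence on its actions. The proof is given in the appendix.

**Proposition 3.1.** *Let $\mathcal E$ be a finite set of polynomials $g(\psi,v)$ on $\mathbb C^d\times\mathbb C^m$, linear in $\psi$ and homogeneous in $v$. Let $\mathcal R$ be a finite set of polynomials $f(v,v')$ on $\mathbb C^m\times\mathbb C^m$, homogeneous in each argument. There exist an integer $D\ge2$, a q-MDP with $\mathcal H_{\mathsf A}=\mathbb C^m$, and an isometry $J:\mathbb C^d\to\mathcal H_{\mathsf X}$ with the following property.*

*An open-loop policy $\{\pi_t\}$ has zero cost from $J\rho J^*$ if and only if there are unit vectors $v^0,v^1,\dots$ such that $\pi_t=|v^i\rangle\langle v^i|$ for $iD\le t<(i+1)D$ and*
$$
g(\psi,v^0)=0\quad(g\in\mathcal E,\ \psi\in\operatorname{supp}\rho),\qquad f(v^i,v^{i+1})=0\quad(f\in\mathcal R,\ i\ge0).
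$$
*If the coefficients lie in $\mathbb Q(i)$, then the q-MDP and $J$ are rational.*

A homogeneous equation $h(v^0)=0$ can also be imposed, by adding the polynomials $\psi_jh(v)$, $j=1,\dots,d$, to $\mathcal E$.

**Theorem 3.2.**

*(a) There is a computable function $T(n,m)$ such that $\mathcal Z_o=\mathcal Z_o^{T(n,m)}$ for every q-MDP with $|\mathsf X|=n$ and $|\mathsf A|=m$. In particular, $\Gamma_o$-losslessness is decidable for rational q-MDPs.*

*(b) A family $\mathcal F\subset\mathcal G(\mathbb C^d)$ is a section of $\mathcal Z_o$ for some q-MDP if and only if it is hereditary and Zariski closed.*

*Proof.* (a) Replacing each $\pi_t$ by a pure state in its support can only shrink the supports of all the $\sigma_t$. So it suffices to consider pure actions.

Let $K_1,\dots,K_{n^2m}$ be Kraus operators of $\mathcal N$. If $\rho$ has support $S$, then the action $|a\rangle\langle a|$ has zero cost exactly when $c(S\otimes a)=0$. The next state has support $\sum_lK_l(S\otimes a)$.

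Let $\theta=(c,K_1,\dots,K_{n^2m})$ range over the affine space $\Theta$ of all complex matrices of these sizes, and write $\mathcal G=\mathcal G(\mathbb C^n)$. Put $Z^0=\Theta\times\mathcal G$. Let $Z^{T+1}$ be the set of pairs $(\theta,S)$ for which there exist $[a]\in\mathbb P^{m-1}$ and $S'\in\mathcal G$ with
$$
c(S\otimes a)=0,\qquad K_l(S\otimes a)\subset S'\ \text{ for all }l,\qquad(\theta,S')\in Z^T. \tag{3.1}
$$
When $\theta$ comes from a q-MDP, the fiber of $Z^T$ over $\theta$ is $\mathcal Z_o^T$. This follows by induction, because $\mathcal Z_o^T$ is hereditary.

The first two conditions in (3.1) involve no complex conjugation and are Zariski closed. Since $\mathbb P^{m-1}\times\mathcal G$ is projective, every $Z^T$ is Zariski closed by induction. The sets $Z^T$ decrease, so Hilbert's basis theorem gives a $T$ with $Z^{T+1}=Z^T$. By the recursion, the sequence is constant from then on.

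For each $T$, the equality $Z^{T+1}=Z^T$ is a first-order statement, so the least such $T$ is computable from $n$ and $m$. Now (2.2) gives the first claim. Membership in $\mathcal Z_o^T$ is decidable by Tarski's theorem, which gives the second.

(b) By the above, $\mathcal Z_o$ is hereditary and Zariski closed. Its sections have the same properties, since $S\mapsto JS$ is a morphism.

Conversely, let $\mathcal F$ be hereditary and Zariski closed, and take $\mathbb C^m=\bigoplus_{k=1}^d\Lambda^k\mathbb C^d$. The Plücker vectors of the members of $\mathcal F$ form a Zariski closed set $Y\subset\mathbb P^{m-1}$. Apply Proposition 3.1 with $\mathcal R=\emptyset$ and with the equations $[v^0]\in Y$ and $v^0\wedge\psi=0$. Then $JS\in\mathcal Z_o$ if and only if $S$ is contained in a member of $\mathcal F$. Since $\mathcal F$ is hereditary, this means $S\in\mathcal F$. ∎

## 4. Classical-state-preserving Closed-loop Quantum Policies

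In this section, we characterize the sections of $\mathcal Z_w$. The argument of Theorem 3.2 does not apply, because the normalization in (2.1) is not a complex algebraic condition.

### 4.1. Affine Programs

An *affine program* with $r$ registers is a finite directed multigraph with an initial vertex. Each edge $e$ carries a map $\alpha_e:\mathbb R^r\to\mathbb R^r$, which applies an invertible rational affine function to one register and leaves the others unchanged.

A *run* from $u\in\mathbb R^r$ is an infinite walk $e_0,e_1,\dots$ from the initial vertex, together with the values $u(0)=u$ and $u(t+1)=\alpha_{e_t}(u(t))$. The following lemma is a version of the stack encoding of [9, 10] that tolerates a gap in the tests. Its proof is given in the appendix.

**Lemma 4.1.** *Let $E\subset[-\frac12,\frac12]^r$ be effectively closed. There is an affine program with $r+1$ registers such that the following hold for all $s\in[-\frac12,\frac12]^r$.*

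*(i) If $s\in E$, then some run from $(s,0)$ has $\|u(t)\|_\infty\le\frac12$ for all $t$.*

*(ii) If some run from $(s,0)$ has $\|u(t)\|_\infty<2$ for all $t$, then $s\in E$.*

### 4.2. The Characterization

A density operator on $\mathbb C^m$ is *flat* if all its diagonal entries equal $1/m$. The next result says that closed-loop control can reproduce open-loop control with flat actions exactly. Its proof is also given in the appendix.

**Proposition 4.2.** *For every rational q-MDP $\mathsf M$, there exist a rational q-MDP $\mathsf M'$ with a one-dimensional action space and a rational isometry $J'$ with the following property. The state $J'\rho J'^*$ is $\Gamma_w$-lossless in $\mathsf M'$ if and only if $\mathsf M$ has a zero-cost open-loop policy from $\rho$ in which every $\pi_t$ is flat.*

**Theorem 4.3.** *A family $\mathcal F\subset\mathcal G(\mathbb C^d)$ is the section of $\mathcal Z_w$ along a rational isometry, for some rational q-MDP, if and only if it is hereditary and effectively closed. The q-MDP can be chosen with $|\mathsf A|=1$.*

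*Proof.* Every section is hereditary. The section of $\mathcal Z_w^T$ is a compact subset of $\mathbb R^{d^2}$, being a projection of a compact set of tuples $(S,\gamma_0,\dots,\gamma_{T-1})$. It is defined by a first-order formula that can be computed from $T$. By Tarski's theorem, we can list all rational open balls that miss one of these compact sets. By (2.2), their union is the complement of the section of $\mathcal Z_w$.

Conversely, let $\mathcal F$ be hereditary and effectively closed, and put $r=d^2$. For $s\in\mathbb R^r$, let $P(s)$ be the Hermitian matrix whose real coordinates are $2s$. These coordinates are the diagonal entries and the real and imaginary parts of the entries above the diagonal. Then
$$
E=\{s:P(s)\text{ is the projection onto a member of }\mathcal F\}
$$
is an effectively closed subset of $[-\frac12,\frac12]^r$.

Take the program of Lemma 4.1, and name its vertices by distinct rational numbers in $[-\frac12,\frac12]$. Write $k_0$ for the initial vertex, and $k_e^-,k_e^+$ for the source and target of an edge $e$. For points $z=(u,k)$ and $z'=(u',k')$ of the cube $[-\frac12,\frac12]^{r+2}$, put
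$$
f_0(z,z')=\prod_e\Big[(k-k_e^-)^2+(k'-k_e^+)^2+\sum_{j=1}^{r+1}\big(u'_j-\alpha_e(u)_j\big)^2\Big].
$$
Given $S\in\mathcal G(\mathbb C^d)$, consider sequences $z^0,z^1,\dots$ in the cube that satisfy $f_0(z^i,z^{i+1})=0$ for all $i$, and whose first term $z^0=(u,k)$ satisfies
$$
k=k_0,\qquad u_{r+1}=0,\qquad \big(I-P(u_1,\dots,u_r)\big)\psi=0\quad(\psi\in S). \tag{4.1}
$$
By Lemma 4.1, such a sequence exists if and only if $S$ lies in the range of $P(s)$ for some $s\in E$. Since $\mathcal F$ is hereditary, this means $S\in\mathcal F$.

Now let $v=(v_0,\dots,v_{r+2})$ be a unit vector whose entries have equal moduli, and put
$$
z_j=\tfrac12\operatorname{Re}\frac{v_j}{v_0}=\frac{v_j^2+v_0^2}{4v_0v_j},\qquad j=1,\dots,r+2 .
$$
This maps the flat pure states onto the cube, and the last expression involves no conjugation. Substitute it in $f_0$ and in (4.1), and clear the monomial denominators, which do not vanish on flat states. We obtain homogeneous equations of the kind allowed in Proposition 3.1.

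That proposition gives a rational q-MDP and a rational isometry $J$ such that a flat zero-cost open-loop policy from $J\rho J^*$ exists if and only if $\operatorname{supp}\rho\in\mathcal F$. Proposition 4.2 finishes the proof, with the isometry $J'J$. ∎

For example, identify the pure states of an embedded qubit with the Riemann sphere. With open-loop policies, the lossless ones form a finite set or the whole sphere. With closed-loop policies, they can form the Mandelbrot set.

## 5. Closed-loop Policies in Low Dimension

The construction in Section 4 enlarges the state space. In this section, we fix the state dimension and allow any finite action space.

Write $\mu(\rho)$ for the diagonal of a state $\rho$ on $\mathcal H_{\mathsf X}$, and $\mu(\psi)=(|\psi_x|^2)_x$ for a unit vector $\psi$. For a state $\sigma$ on $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$, put $\mu(\sigma)=\mu(\operatorname{Tr}_{\mathsf A}\sigma)$.

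**Lemma 5.1.** *Every closed-loop channel satisfies $\mu(\gamma(\rho))=\mu(\rho)$. Conversely, if $\mu(\sigma)=\mu(\psi)$, then $\sigma=\gamma(|\psi\rangle\langle\psi|)$ for some closed-loop channel $\gamma$.*

*Proof.* The first claim follows from (2.1). For the second, let $\sum_{x,a}|x,a\rangle\otimes\xi_{x,a}$ purify $\sigma$, so that $\sum_a\|\xi_{x,a}\|^2=|\psi_x|^2$. In (2.1), take $\phi_{x,a}=\xi_{x,a}/\psi_x$ when $\psi_x\neq0$, and any normalized vectors otherwise. ∎

### 5.1. Qubits

**Theorem 5.2.** *Let $\mathsf X=\{0,1\}$. Either every state is $\Gamma_w$-lossless, or the $\Gamma_w$-lossless states are the pure states with $|\psi_0|^2\in Z$, where $Z$ is a finite, possibly empty, union of points and closed intervals. For rational q-MDPs with $|\mathsf X|=2$, $\Gamma_w$-losslessness is decidable.*

*Proof.* Suppose that $\langle c,\gamma(I/2)\rangle=0$ for some closed-loop channel $\gamma$. Then $\gamma$ has zero cost at every state, so using it forever shows that all states are lossless. This case can be recognized by Tarski's theorem. From now on we assume that it does not occur, so that every lossless state is pure.

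For $\psi\in\mathbb P^1$, represented by a unit vector, put $h(\psi)=|\psi_0|^2$ and
$$
C(\psi)=\{\mu(\sigma)_0:\ \sigma\text{ is a state},\ \langle c,\sigma\rangle=0,\ \mathcal N(\sigma)=|\psi\rangle\langle\psi|\}.
$$
Each $C(\psi)$ is empty or a compact interval. The graph of $C$ is compact and first-order definable. By Lemma 5.1, a pure state $\psi^0$ is lossless if and only if there are $\psi^1,\psi^2,\dots$ with $h(\psi^t)\in C(\psi^{t+1})$ for all $t$. Thus the lossless states are those with $h(\psi)\in Z$, where $Z$ is the largest subset of $[0,1]$ satisfying
$$
Z\subset\Phi(Z),\qquad\text{where}\quad \Phi(L)=\bigcup_{h(\psi)\in L}C(\psi).
$$

Let $Y=\{\psi:C(\psi)\ne\emptyset\}$, and let $K_l$ be Kraus operators of $\mathcal N$. Then $\psi\in Y$ exactly when some $w\neq0$ satisfies $cw=0$ and $\psi\wedge K_lw=0$ for all $l$. Hence $Y$ is Zariski closed in $\mathbb P^1$. It is therefore finite or all of $\mathbb P^1$, and we can decide which.

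*Case 1: $Y$ is finite.* Draw an edge from $\psi\in Y$ to $\psi'\in Y$ when $h(\psi)\in C(\psi')$. Then $Z$ is the union of the intervals $C(\psi)$ over the vertices $\psi$ from which an infinite walk starts. For rational data, the points of $Y$ are algebraic, and this finite graph can be computed.

*Case 2: $Y=\mathbb P^1$.* Let $L\subset[0,1]$ be a nonempty compact interval. The set $h^{-1}(L)$ is a compact connected zone of the sphere. The graph of $C$ over this zone is compact and maps onto it with connected fibers, so the graph is connected. Hence $\Phi(L)$ is a nonempty compact interval.

The intervals $L_t=\Phi^t([0,1])$ therefore decrease to a compact interval $L_\infty\supset Z$. If $p\in L_\infty$, choose $\psi^t$ with $h(\psi^t)\in L_t$ and $p\in C(\psi^t)$. A limit point of the $\psi^t$ shows that $p\in\Phi(L_\infty)$. Thus $L_\infty\subset\Phi(L_\infty)$, and so $Z=L_\infty$.

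Consequently, $p\in Z$ if and only if there are $0\le a\le p\le b\le1$ with $[a,b]\subset\Phi([a,b])$. This is a first-order statement, so it is decidable. ∎

Even for a qubit, there may be no finite horizon that determines losslessness.

**Example 5.3.** Let $|\mathsf X|=|\mathsf A|=2$, $G_0=\operatorname{diag}(\frac34,\frac14)$, and $G_1=I-G_0$. Define
$$
U\psi=\sum_x|x\rangle\otimes G_x^{1/2}\psi,\qquad c=I-UU^*,\qquad \mathcal N(\sigma)=U^*\sigma U+\langle c,\sigma\rangle I/2 .
$$
The state $|0\rangle$ has no zero-cost step, and $C(\psi)=\{\frac14+\frac12h(\psi)\}$. Hence $Z=\{\frac12\}$. The lossless states form the equator of the Bloch sphere, which is not Zariski closed in $\mathbb P^1$. On the other hand, every pure state with $|h(\psi)-\frac12|\le2^{-T-1}$ admits $T$ stages of zero cost.

### 5.2. Qutrits

**Theorem 5.4.** *Let $E\subset[-\frac12,\frac12]$ be effectively closed. There exist a rational q-MDP with $|\mathsf X|=3$ and an injective rational affine map $s\mapsto p(s)$, from $[-\frac12,\frac12]$ to the probability vectors on $\mathsf X$, with the following property. A pure state $\psi$ with $\mu(\psi)=p(s)$ is $\Gamma_w$-lossless if and only if $s\in E$.*

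The idea is to store a configuration of an affine program in $\mu(\psi)$. The coarse position of this vector gives the vertex, and its small displacement gives the two registers. Each edge forces the next state into a complex plane whose image under $\mu$ is a thin ellipse, and the width of this ellipse tests one register. Alternating between two directions of thinness makes every edge realizable by a quantum channel.

*Proof.* **Step 1: The program.** Take the two-register program of Lemma 4.1, and give its vertices type 2. Replace each edge by a path of length two through a new vertex of type 1. The first edge of the path acts on register 1 and the second on register 2. One of them carries the original map, and the other carries the identity.

Properties (i) and (ii) of the lemma are preserved. Now every edge joins vertices of different types, and an edge entering a vertex of type $j$ acts on register $j$. Name the vertices by distinct positive integers, with initial vertex $k_0$. Write $j(k)$ for the type of $k$, and $\bar j=3-j$.

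**Step 2: Coordinates and planes.** Let $\mathsf X=\{0,1,2\}$ and $\Pi=\{p\in\mathbb R^{\mathsf X}:p_0+p_1+p_2=1\}$. Let $\eta>0$ be a small rational number. All constants in $O(\cdot)$ depend only on the program. For a vertex $k$ of type $j$, put
$$
b^k=\frac{(1,k^2,k^2)}{1+2k^2},\qquad u^k_j(p)=\frac{p_j-k^2p_0}{\eta^2},\qquad u^k_{\bar j}(p)=\frac{p_{\bar j}-k^2p_0}{\eta}.
$$
The map $u^k:\Pi\to\mathbb R^2$ is a rational affine bijection, and
$$
\|u^k(p)\|_\infty\le2\quad\Longrightarrow\quad p=b^k+O(\eta). \tag{5.1}
$$
Define $p(s)=(u^{k_0})^{-1}(s,0)$. By (5.1), this is a strictly positive probability vector when $\eta$ is small.

Choose distinct numbers $\zeta_e\in\mathbb Q(i)$ of modulus one, indexed by the edges. For an edge $e$ from $k$ to $l$, with $j=j(l)$, define
$$
F_e=(u^k)^{-1}\circ\alpha_e^{-1}\circ u^l,\qquad Y_e=\{\psi\in\mathbb C^3:\ \psi_j=l\zeta_e\psi_0+\eta^2\psi_{\bar j}\}.
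$$
Thus $F_e:\Pi\to\Pi$ executes the edge backwards. Let $R_e$ be the set of vectors $\mu(\psi)$ with $\psi$ a unit vector of $Y_e$. Let $\mathcal K$ be the convex hull of $\bigcup_eF_e(R_e)$.

We claim that the following hold for sufficiently small $\eta$.

- **(A)** If $p\in R_e$, then $|u^l_j(p)|<2$.
- **(B)** If $p\in\Pi$ and $\|u^l(p)\|_\infty\le\frac12$, then $p\in R_e$.
- **(C)** If $p\in R_e$, then $F_e(p)=b^k+O(\eta)$. Hence every $p\in\mathcal K$ is strictly positive and satisfies $|p_1-p_2|=O(\eta)$.
- **(D)** If $e\ne e'$ and $\psi$ is a unit vector of $Y_e\cap Y_{e'}$, then $\mu(\psi)\notin\mathcal K$.

For a unit vector $\psi\in Y_e$ and $p=\mu(\psi)$, expanding $l^2p_0=|\psi_j-\eta^2\psi_{\bar j}|^2$ gives
$$
u^l_j(p)=2\operatorname{Re}(\psi_1\overline{\psi_2})-\eta^2p_{\bar j}. \tag{5.2}
$$
The right side has modulus at most $1+\eta^2$, which proves (A).

In (B), the vector $p$ is strictly positive by (5.1). Since $b^l_1=b^l_2\ge\frac13$, we have
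$$
2\sqrt{p_1p_2}\ \ge\ \tfrac23-O(\eta)\ >\ |u^l_j(p)+\eta^2p_{\bar j}| .
$$
We can therefore choose $\psi_1,\psi_2$ with squared moduli $p_1,p_2$ and with a relative phase for which (5.2) holds. Define $\psi_0$ by the equation of $Y_e$. Reversing the expansion gives $|\psi_0|^2=p_0$, which proves (B).

For (C), note that $u^l_j=O(1)$ and $u^l_{\bar j}=O(1/\eta)$ on $R_e$. The map $\alpha_e^{-1}$ acts only on coordinate $j$ and preserves both estimates. Because $k$ has type $\bar j$, the point $q=F_e(p)$ satisfies
$$
q_j-k^2q_0=\eta\cdot O(1),\qquad q_{\bar j}-k^2q_0=\eta^2\cdot O(1/\eta).
$$
Hence $q=b^k+O(\eta)$. The statement about $\mathcal K$ follows, since each $b^k$ is strictly positive and has $b^k_1=b^k_2$.

For (D), let $l,l'$ be the targets of $e,e'$. If they have the same type, then $(l\zeta_e-l'\zeta_{e'})\psi_0=0$. This forces $\psi_0=0$, and so $\mu(\psi)\notin\mathcal K$. Otherwise $l\neq l'$, and we may assume $j(l)=1$ and $j(l')=2$. Then
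$$
\mu(\psi)=\frac{(1,\,l^2,\,l'^2)}{1+l^2+l'^2}+O(\eta^2).
$$
The difference of the last two coordinates stays bounded away from zero as $\eta\to0$. By (C), $\mu(\psi)\notin\mathcal K$.

We now fix $\eta$ so that (A)–(D) hold, and so that the $O(\eta)$-neighborhoods of distinct points $b^k$ that appear in (5.1) and (C) are disjoint.

**Step 3: The q-MDP.** Extend $F_e$ to a linear map of $\mathbb R^3$. Its matrix $F_e(x,y)$ is rational, and its columns sum to one. Let $Q_e$ be the orthogonal projection onto $Y_e$, which is rational, and put
$$
G_{e,x}=Q_e\Big(\sum_yF_e(x,y)\,|y\rangle\langle y|\Big)Q_e .
$$
For every unit vector $\psi\in Y_e$, property (C) gives $\langle\psi|G_{e,x}|\psi\rangle=F_e(\mu(\psi))_x>0$. So $G_{e,x}$ is positive semi-definite of rank two, and $\sum_xG_{e,x}=Q_e$.

We can write $G_{e,x}=B_{e,x}^*B_{e,x}$ with a rational $4\times3$ matrix $B_{e,x}$. Indeed, Gaussian elimination writes $G_{e,x}$ as a sum of two terms $\lambda ww^*$, with $w$ rational and $\lambda$ a positive rational number. By the four-square theorem, $\lambda=|z|^2+|z'|^2$ with $z,z'\in\mathbb Q(i)$.

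Let $\mathcal H_{\mathsf A}=\mathbb C^{\rm edges}\otimes\mathbb C^4$ and $U_e\psi=\sum_x|x\rangle\otimes|e\rangle\otimes B_{e,x}\psi$. Then
$$
U_{e'}^*\,(|x\rangle\langle x|\otimes I)\,U_e=\delta_{ee'}\,G_{e,x}.
$$
In particular, the $U_e$ are partial isometries with initial spaces $Y_e$ and orthogonal ranges. Therefore
$$
c=I-\sum_eU_eU_e^*,\qquad \mathcal N(\sigma)=\sum_eU_e^*\sigma U_e+\langle c,\sigma\rangle\,I/3
$$
define a rational q-MDP.

Suppose that $\langle c,\sigma\rangle=0$, so that $\sigma=(I-c)\sigma(I-c)$. The operators $\omega_e=U_e^*\sigma U_e$ are positive semi-definite and supported in $Y_e$. Their traces sum to one, and
$$
\mathcal N(\sigma)=\sum_e\omega_e,\qquad \mu(\sigma)=\sum_eF_e(\operatorname{diag}\omega_e)\in\mathcal K. \tag{5.3}
$$

**Step 4: Lossless states are pure.** By Lemma 5.1 and (5.3), the diagonal of every lossless state lies in $\mathcal K$, so it is strictly positive. A subspace of dimension at least two contains a unit vector with a zero coordinate. Since $\mathcal Z_w$ is hereditary, it contains no such subspace.

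**Step 5: Losslessness implies $s\in E$.** Consider a zero-cost trajectory from a pure state with diagonal $p(s)$. All its states are lossless. By Step 4, $\rho_t=|\psi^t\rangle\langle\psi^t|$ and $p^t:=\mu(\psi^t)\in\mathcal K$.

Apply (5.3) to $\sigma_t$. Every nonzero $\omega_e$ is a multiple of the pure state $\rho_{t+1}$, so $\psi^{t+1}\in Y_e$ for every such $e$. By (D), there is exactly one such edge, which we call $e_t$. Hence
$$
p^{t+1}\in R_{e_t},\qquad p^t=F_{e_t}(p^{t+1}). \tag{5.4}
$$

We show by induction that $e_0,\dots,e_{t-1}$ is a walk from $k_0$ to a vertex $k_t$, and that $u(t):=u^{k_t}(p^t)$ satisfies $\|u(t)\|_\infty<2$. This holds at $t=0$, where $u(0)=(s,0)$.

Assume that it holds at $t$. By (5.1), $p^t$ is near $b^{k_t}$. By (5.4) and (C), the source of $e_t$ must then be $k_t$. Let $k_{t+1}$ be its target. The definition of $F_{e_t}$ gives $u(t+1)=\alpha_{e_t}(u(t))$. Only register $j(k_{t+1})$ changes, and its new value has modulus less than $2$ by (A). This completes the induction, and Lemma 4.1(ii) gives $s\in E$.

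**Step 6: $s\in E$ implies losslessness.** Take a run as in Lemma 4.1(i), with vertices $k_t$ and edges $e_t$, and put $p^t=(u^{k_t})^{-1}(u(t))$. Let $\psi^0$ be the given initial state. By (B), there are unit vectors $\psi^{t+1}\in Y_{e_t}$ with $\mu(\psi^{t+1})=p^{t+1}$. Put
$$
\sigma_t=U_{e_t}|\psi^{t+1}\rangle\langle\psi^{t+1}|U_{e_t}^* .
$$
This state has zero cost, and $\mathcal N(\sigma_t)=|\psi^{t+1}\rangle\langle\psi^{t+1}|$. Moreover, $\mu(\sigma_t)=F_{e_t}(p^{t+1})=p^t$. By Lemma 5.1, some closed-loop channel $\gamma_t$ maps $|\psi^t\rangle\langle\psi^t|$ to $\sigma_t$. The policy $\{\gamma_t\}$ has zero cost. ∎

Let $V_w(\rho)=\min_{\boldsymbol\gamma\in\Gamma_w}V(\boldsymbol\gamma,\rho)$, where the minimum exists by compactness. For a probability vector $p$, write $\psi_p=\sum_x\sqrt{p_x}\,|x\rangle$.

**Corollary 5.5.** *There is a fixed rational q-MDP with $|\mathsf X|=3$ for which the following hold at every $\beta\in(0,1)$.*

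*(a) Given a rational probability vector $p$, it is undecidable whether $\psi_p$ is $\Gamma_w$-lossless. This problem is $\Pi^0_1$-complete.*

*(b) The value function $V_w$ is not semialgebraic.*

*(c) For some rational $p$, the state $\psi_p$ is $\Gamma_w$-lossless, but no eventually periodic closed-loop policy is optimal from it.*

*Proof.* Apply Theorem 5.4 to the effectively closed set
$$
E=\{0\}\cup\{1/(i+2):\ i\ge0,\ \text{the }i\text{-th Turing machine does not halt}\}.
$$
This gives the hardness in (a). Membership in $\Pi^0_1$ follows from (2.2) and Tarski's theorem.

If $V_w$ were semialgebraic, then its zero set along the curve $s\mapsto\psi_{p(s)}$ would be semialgebraic. This zero set is $E$, which is countably infinite. This proves (b).

For (c), consider a policy with preperiod $a$ and period $b$. For each $j<b$, the costs at the times $a+j+ib$, $i\ge0$, satisfy a linear recurrence of order $9$, by the Cayley–Hamilton theorem. So all stage costs vanish if the first $a+9b$ do.

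For given $a$, $b$, and $p$, the existence of such a zero-cost policy is therefore decidable. If (c) failed, a search over $a$ and $b$ would enumerate the lossless states $\psi_p$. The non-halting machines would then be recursively enumerable, which is false. ∎

## 6. Concluding Remarks

We have determined which families of initial states admit an optimal policy in each class of [1], allowing an embedding of the initial states and assuming rational data in the closed-loop case. Open-loop policies lead to projective varieties and to a uniform finite horizon. Closed-loop policies lead to all hereditary effectively closed families, and undecidability begins exactly at state dimension three. The undecidability concerns exact optimality only. For rational data and rational $\beta$, the value $V_w$ can still be approximated to any accuracy by truncating the horizon.

### 6.1. Some Future Research Directions

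Theorem 4.3 uses a trivial action space and a large state space, while Theorem 5.4 uses a qutrit and a large action space. We do not know whether the closed-loop problem is decidable for a qutrit with a trivial action space. Our results also concern only the memoryless classes of [1]. Step 4 in the proof of Theorem 5.4 can fail for a controller that keeps a system correlated with the state, so such controllers need a separate analysis.

## 7. Appendix

### 7.1. Proof of Proposition 3.1

Choose $D\ge2$ at least as large as all the degrees in $v$ and $v'$. Multiplying each polynomial by all monomials of suitable degree does not change its zeros among nonzero vectors. So we may assume that all these degrees equal $D$. There are then linear functionals $\hat g$ and $\hat f$ such that
$$
g(\psi,v)=\hat g(\psi\otimes v^{\otimes D}),\qquad f(v,v')=\hat f(v^{\otimes D}\otimes v'^{\otimes D}).
$$

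Let $\mathcal H_{\mathsf X}=\mathbb C^d\otimes\mathbb C^{2D}\otimes(\mathbb C^m)^{\otimes(2D-1)}$. The second factor is a clock with values $\tau=0,\dots,2D-1$. The space $\mathcal H_{\mathsf X}\otimes\mathcal H_{\mathsf A}$ has $2D$ slots of dimension $m$, and the last slot holds the current action.

The channel $\mathcal N$ leaves $\mathbb C^d$ unchanged and discards the first slot. It measures the clock and replaces $\tau$ by $\tau+1$, except that $2D-1$ is replaced by $D$. Put $J\psi=\psi\otimes|0\rangle\otimes|0\cdots0\rangle$.

Under an open-loop policy, $\sigma_t$ is a product state whose last slots hold $\dots,\pi_{t-1},\pi_t$. Its clock shows $t$ if $t<D$, and $D+(t\bmod D)$ otherwise.

Let $c=\sum_\tau|\tau\rangle\langle\tau|\otimes c_\tau$, where $c_\tau$ is the sum of the applicable terms in the following list.

1. If $\tau\notin\{0,D\}$, the projection onto the antisymmetric subspace of the last two slots.
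2. If $\tau=D-1$, the operator $\sum_g\hat g^*\hat g$ on $\mathbb C^d$ and the last $D$ slots.
3. If $\tau=2D-1$, the operator $\sum_f\hat f^*\hat f$ on all the slots.

Then $c\succeq0$ and $c_0=0$. The first term is the usual swap test. Its expectation is $(1-\operatorname{Tr}\pi_{t-1}\pi_t)/2$, which vanishes exactly when $\pi_{t-1}$ and $\pi_t$ are the same pure state.

So these terms all vanish exactly when the policy consists of blocks of $D$ copies of pure states $v^0,v^1,\dots$. In that case, the second term vanishes exactly when $g(\psi,v^0)=0$ for all $g$ and all $\psi\in\operatorname{supp}\rho$. The third term, at time $(i+2)D-1$, has expectation $\sum_f|f(v^i,v^{i+1})|^2$. This proves the equivalence. The construction is rational when the coefficients are. ∎

### 7.2. Proof of Lemma 4.1

We first describe a machine with two stacks over an alphabet $\{0,\dots,B\}$, where $0$ is the bottom marker. Besides the usual instructions, it has instructions $\mathrm{read}(j)$ for $j\le r$. Each of these returns a nondeterministically chosen digit $\pm\frac12$.

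In round $i=1,2,\dots$, the machine executes all $r$ read instructions and obtains $\delta_i\in\{\pm\frac12\}^r$. It computes $s_i=\sum_{l\le i}2^{-l}\delta_l$ and performs $i$ steps of the enumeration of balls that defines the complement of $E$. It halts if the cube
$$
s_i+2^{1-i}[-1,1]^r \tag{7.1}
$$
lies in one of the balls listed so far. Each round takes finitely many steps, and two stacks suffice for any Turing computation.

We arrange that a popped bottom marker is pushed back before any other stack operation. We also arrange that the first stack holds only its marker during $\mathrm{read}(1)$, by moving its contents to the second stack beforehand and restoring them afterwards.

The vertices of the affine program are the control states, including intermediate ones. The halting state has no outgoing edge. Registers $1$ and $r+1$ carry the stacks. With $q=8B+4$, the edges are as follows.

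- Pushing $b$ is the edge $u\mapsto(u+4b)/q$. It maps $(-2,2)$ into $[-\frac12,\frac12]$.
- Popping is a choice among the edges $u\mapsto qu-4b$ for $0\le b\le B$. The edge for $b$ continues as if the popped symbol were $b$.
- The instruction $\mathrm{read}(j)$ is a choice between the two edges $u_j\mapsto2u_j-\delta$, with $\delta=\pm\frac12$. For $j=1$, it is preceded by popping the marker and followed by pushing it back.

The program begins by pushing the marker on both stacks.

Consider a run with $\|u(t)\|_\infty<2$ for all $t$. We claim that each stack register is always obtained by pushing the current stack contents onto a *residue* in $(-2,2)$. Pushes and reads preserve this. If the top symbol is $b'$, the register equals $(w+4b')/q$ with $|w|<2$. The pop edge for $b$ then produces $w+4(b'-b)$, whose modulus exceeds $2$ unless $b=b'$. So every pop is correct, and the run is a non-halting computation of the machine.

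After round $i$, the residue of register $1$ and the values of registers $2,\dots,r$ form the vector $2^i(s-s_i)$. Hence $s$ lies in the cube (7.1) for every $i$. If $s\notin E$, then for large $i$ this cube lies in a listed ball and the machine halts. This contradiction proves (ii).

For (i), always pop the correct symbol. When reading from a residue or register value $w\in[-\frac12,\frac12]$, choose $\delta=\frac12$ if $w\ge0$ and $\delta=-\frac12$ otherwise. Then $|2w-\delta|\le\frac12$, so all registers stay in $[-\frac12,\frac12]$. The cube (7.1) always contains $s\in E$, so the machine never halts. ∎

### 7.3. Proof of Proposition 4.2

Let $\mathsf M$ have state space $\mathbb C^n$ and action space $\mathbb C^m$. Let $\{w_x\}_{x\in\mathsf Y}$ list the vectors
$$
\frac{|a\rangle+i^k|b\rangle}{4n},\qquad 1\le a,b\le n,\quad 0\le k\le3,
$$
each repeated $2n$ times. Then $\sum_xw_xw_x^*=I$, and by polarization the matrices $w_xw_x^*$ span all $n\times n$ matrices. Hence $W=\sum_x|x\rangle w_x^*$ is a rational isometry, and
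$$
\text{the linear map }B\mapsto\operatorname{diag}(WBW^*)\text{ is injective.} \tag{7.2}
$$

The model $\mathsf M'$ has state space $\mathbb C^{\mathsf Y}\otimes\mathbb C^m$ and a one-dimensional action space. Put $|+\rangle=m^{-1/2}\sum_j|j\rangle$ and
$$
J'\psi=W\psi\otimes|+\rangle,\qquad \tilde W=W\otimes I,\qquad R=I-\tilde W\tilde W^* .
$$
With $\rho_*$ a fixed rational state, define
$$
c'=\tilde Wc\tilde W^*+R,\qquad \mathcal N'(\sigma)=J'\mathcal N(\tilde W^*\sigma\tilde W)J'^*+\langle R,\sigma\rangle\rho_* .
$$

Fix a state $\rho$, and write $\hat\rho=W\rho W^*$. We claim that the states $\sigma$ with $\langle R,\sigma\rangle=0$ that a closed-loop channel can produce from $J'\rho J'^*$ are exactly the states $\hat\rho\otimes\pi$ with $\pi$ flat.

By (2.1), the states that can be produced are those of the form
$$
\sigma_{(x,j),(y,k)}=\frac1m\,\hat\rho_{xy}\,\langle\phi_{y,k},\phi_{x,j}\rangle ,
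$$
where the $\phi_{x,j}$ are unit vectors. If $\pi$ is flat, then $m\pi$ is a Gram matrix of unit vectors. Taking $\phi_{x,j}$ independent of $x$ gives $\hat\rho\otimes\pi$.

Conversely, suppose that $\langle R,\sigma\rangle=0$, and consider the unit vectors $\chi_x=m^{-1/2}\bigoplus_j\phi_{x,j}$. The marginal of $\sigma$ on $\mathbb C^{\mathsf Y}$ has entries $\hat\rho_{xy}\langle\chi_y,\chi_x\rangle$. It is supported in the range of $W$ and has the same diagonal as $\hat\rho$. By (7.2), it equals $\hat\rho$. Therefore $\chi_x=\chi_y$ whenever $\hat\rho_{xy}\ne0$.

Consider the graph on $\{x:\hat\rho_{xx}>0\}$ that joins $x$ and $y$ when $\hat\rho_{xy}\ne0$. This graph is connected. Otherwise, columns $\xi,\xi'$ of $\hat\rho$ indexed by different components would be nonzero vectors in the range of $W$ with disjoint supports. Then $\xi\xi'^*$ would be a nonzero matrix of the form $WBW^*$ with zero diagonal, contrary to (7.2).

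So $\chi_x$ is constant on the vertices of this graph, and the rows and columns of $\hat\rho$ outside it vanish. Hence $\sigma=\hat\rho\otimes\pi$ with $\pi$ flat, which proves the claim.

Finally, zero cost in $\mathsf M'$ requires $\langle R,\sigma\rangle=0$, and
$$
\langle c',\hat\rho\otimes\pi\rangle=\langle c,\rho\otimes\pi\rangle,\qquad \mathcal N'(\hat\rho\otimes\pi)=J'\mathcal N(\rho\otimes\pi)J'^* .
$$
By induction on time, the zero-cost closed-loop trajectories of $\mathsf M'$ from $J'\rho J'^*$ correspond exactly to the zero-cost open-loop trajectories of $\mathsf M$ from $\rho$ with flat actions. ∎
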